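# The Optimal Bias of Differentially Private Hashing for the Jaccard Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing (MinHash) makes two sets collide with probability equal to their Jaccard similarity. Its differentially private versions, including the one permutation hashing methods (DP-OPH) of Li and Li (2023a), lose this property, and the loss does not shrink as the sets grow. We ask how small the loss can be over all private hashes with a public seed, whether or not they are built from MinHash.

We show that the least possible gap between collision probability and Jaccard similarity is $(\sqrt2+o(1))e^{-\epsilon/2}$ as $\epsilon\to\infty$, however large the sets are. DP-OPH-rand attains this value. When the set sizes agree within a factor $L<3/2$, the optimal constant falls to $\sqrt2\cdot\frac{2L}{2L+1}$, and we give a new algorithm that attains it. For an explicit range of parameters we also obtain the sharp dependence on $\delta$ under $(\epsilon,\delta)$-DP. The lower bounds rest on a dimension-free stability theorem: on random sparse sets, any hash with nearly Jaccard collision probabilities is nearly a function of a minimum.

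## 1 Introduction

The Jaccard similarity of nonempty sets $S,T\subseteq[D]$ is
$$J(S,T)=\frac{|S\cap T|}{|S\cup T|}.$$
MinHash (Broder, 1997) orders $[D]$ at random and returns the first element of a set, so that $S$ and $T$ collide with probability $J(S,T)$. Hash tables and one-hot features depend directly on this probability. It is therefore natural to ask how much of the identity survives differential privacy (DP).

### 1.1 Private MinHash and One Permutation Hashing

Aumüller, Bourgeat and Schmurr (2020) applied randomized response to $b$-bit MinHash (Li and König, 2010). Li and Li (2023a) corrected the analysis and developed three DP-OPH variants. In all these methods, the flipping probability at a fixed $\epsilon$ stays bounded away from zero as the sets grow.

Sign random projections behave differently. For public random signs $g_x$, the sign of $\sum_{x\in S}g_x+\mathrm{Lap}(1/\epsilon)$ is $\epsilon$-DP, and the noise rarely changes it when $S$ is large. Li and Li (2023b) exploited this robustness through smooth sensitivity. The DP-OPH paper ends by proposing to look for an analogue for the Jaccard similarity.

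### 1.2 Uniqueness of MinHash

Broder and Mitzenmacher (2001) proved that any hash with *exactly* Jaccard collision probabilities comes from min-wise independent permutations. Bavarian et al. (2016) proved that MinHash maximizes agreement on independent random sets, among rules that *return an element of the input*. Their proof sorts the elements by selection probability, an idea we borrow.

A private hash meets neither hypothesis. Moreover, its bias can be far larger than the change that one element makes in $J$, so the existence of influential elements needs a proof. We study collision probabilities through noise stability, as in O'Donnell, Wu and Zhou (2014), and obtain a stability theorem in the spirit of Friedgut, Kalai and Naor (2002).

### 1.3 Limits of Private Hashing and Sketching

Fernandes, Kawamoto and Murakami (2021) explain how unperturbed hashes leak information, and Liang et al. (2025) quantify the privacy of MinHash protocols. Desfontaines, Lochbihler and Basin (2019) prove an impossibility result for mergeable cardinality sketches. The two-party bounds of McGregor et al. (2010) apply to general protocols, but the resulting error in $J$ vanishes for large sets. We know of no earlier lower bound for arbitrary private Jaccard hashes that persists as the sets grow.

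### 1.4 Our Contributions

Let $\alpha$ and $\beta$ be the largest amounts by which the collision probability exceeds and falls short of $J$.

- Every hash with small $\alpha$ and $\beta$ is close to a relabeled MinHash (Theorem 3.3).
- If such a hash is $\epsilon$-DP, then $\alpha\beta\ge(2-o(1))e^{-\epsilon}$. DP-OPH-rand matches this bound (Theorems 3.6 and 3.8).
- For sets of similar size, quantizing the rank of the minimum reduces the bias by up to one third, and this is optimal (Theorem 3.9).
- For each fixed $b$, randomized response has asymptotically the least noise among private hashes that approach the $b$-bit MinHash collision curve (Theorem 4.1).

In particular, no construction makes the bias vanish at a fixed $\epsilon$ under pure DP.

## 2 Background on Private Hashes, Collision Bias, and Random Sets

**Hashes.** A hash has a public random seed $r$ and a countable output alphabet. Given $r$, its output $H(S)$ is drawn with private coins from a probability vector $F(S)=(F_c(S))_c$. Two runs with the same seed collide with probability
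$$C(S,T)=\mathbb E_r\langle F(S),F(T)\rangle.$$
Fix $f\ge1$ and $L\in(1,\infty]$. A set is *admissible* if $f\le|S|\le Lf$. With all maxima over admissible sets, put
$$\alpha=\max(C-J)_+,\qquad \beta=\max(J-C)_+,\qquad \beta_0=\max_S\,(1-C(S,S))\le\beta.$$
The *bias* is $\eta=\max(\alpha,\beta)$.

**Differential privacy.** Two sets are neighbors if one is obtained by adding an element to the other.

**Definition 2.1** (after Dwork et al., 2006). A hash is $(\epsilon,\delta)$-DP if, for all admissible neighbors $S,S'$ and all events $E$,
$$P[(r,H(S'))\in E]\le e^\epsilon P[(r,H(S))\in E]+\delta.$$

This allows $\delta$ to cover unlucky seeds, as it does in densified DP-OPH. Every coordinate of a private sketch is a private hash. Choosing the worst event gives
$$\mathbb E_r\sum_c\big(F_c(S')-e^\epsilon F_c(S)\big)_+\le\delta.\tag{1}$$

**Random sets.** Write $S\sim P_p$ if each element belongs to $S$ independently with probability $p$, and let $\xi_x=\mathbb 1\{x\in S\}-p$. A $\rho$-correlated copy $S'$ resamples each membership independently with probability $1-\rho$.

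Any $\ell_2$-valued function $G$ of $S$ decomposes orthogonally by degree (O'Donnell, 2014, Chapter 8). The squared norms $W_d$ of its parts satisfy
$$\mathbb E\langle G(S),G(S')\rangle=\sum_{d\ge0}\rho^dW_d.\tag{2}$$
The degree-zero part is $\mathbb EG$. The degree-one part is $\sum_x\xi_x\,\mathbb E[G(S\cup x)-G(S\setminus x)]$.

If $\Lambda=\sum_xg_x\xi_x$, all $\|g_x\|\le\tau$, and $\mathbb E\|\Lambda\|^2=s$, then expanding the fourth power gives
$$\mathbb E\|\Lambda\|^4\le3s^2+\tau^2s.\tag{3}$$

## 3 Private Hashing for Jaccard Similarity with Optimal Bias

We first show that a hash with small bias contains an ordering of the elements. We then use the ordering to count the outputs that privacy must protect. Two matching algorithms follow.

### 3.1 Stability of MinHash

Privacy is not assumed in this subsection. Fix a seed, let $S\sim P_p$ with $p\le1/2$, and define
$$\mu_c=\mathbb EF_c(S),\qquad v_{x,c}=\mathbb E[F_c(S\cup x)-F_c(S\setminus x)],$$
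$$A=\sum_c\mu_c^2,\qquad W=p(1-p)\sum_{x,c}v_{x,c}^2.$$
Thus $A$ and $W$ are the weights of $F$ in degrees zero and one. Both are at most 1.

**Lemma 3.1.** Let $V=\max(\{0\}\cup\{v_{x,H(S)}:x\in S\})$. Then $W\le\mathbb EV+6A^{1/7}$.

*Proof.* We have $W=\sum_c\mathbb E[F_c\sum_xv_{x,c}\xi_x]$. Set $\tau=A^{3/14}$ and split the inner sum according to $X_c=\{x:|v_{x,c}|>\tau\}$. Bessel's inequality gives $p(1-p)\sum_xv_{x,c}^2\le\mu_c$.

For the small coefficients, let $\Lambda_c=\sum_{x\notin X_c}v_{x,c}\xi_x$ and $s_c=\mathbb E\Lambda_c^2=\mathbb E[F_c\Lambda_c]\le\mu_c$. Hölder's inequality and (3) give $s_c^4\le\mu_c^3(3s_c^2+\tau^2s_c)$. By concavity,
$$\sum_cs_c\le\sum_c\mu_c(3\mu_c+\tau^2)^{1/3}\le(3A+\tau^2)^{1/3}\le2A^{1/7}.$$

For the large coefficients, $\lambda_c:=p|X_c|\le2\mu_c/\tau^2$. Since $|v_{x,c}|\le1$,
$$\sum_{x\in X_c}v_{x,c}\xi_x\le\max(\{0\}\cup\{v_{x,c}:x\in S\})+\binom{|X_c\cap S|}{2}+\lambda_c.$$
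Multiply by $F_c\in[0,1]$, take expectations, and sum over $c$. The result is at most
$$\mathbb EV+\sum_c(\lambda_c^2/2+\mu_c\lambda_c)\le\mathbb EV+4A/\tau^4=\mathbb EV+4A^{1/7}.\qquad\square$$

Let $w_x=\max_cv_{x,c}$, which is nonnegative because $\sum_cv_{x,c}=0$. Call a maximizer $\chi(x)$ the *label* of $x$. Renumber the elements so that $w_1\ge\dots\ge w_D$. From now on, $\min S$ refers to this seed-dependent order. Put
$$u_j=(1-p)^{j-1},\qquad \|a\|_*^2=p\sum_{j\le D}a_j^2.$$

**Lemma 3.2.** Let $\gamma=\frac12(\frac12-W)+2p+6A^{1/7}$. Then $\gamma>0$, $\|w-u\|_*^2\le2\gamma$, and
$$P[S\ne\emptyset,\ H(S)\ne\chi(\min S)]\le8\gamma^{1/6}.$$

*Proof.* Let $j_1<j_2$ be the first two elements of $S$. Terms indexed by a missing element are zero. Set $G=w_{j_1}-V\ge0$ and $w'_x=\max(\{0\}\cup\{v_{x,c}:c\ne\chi(x)\})$.

Since $P(j_1=j)=pu_j$, we have $2\mathbb Ew_{j_1}=\|w\|_*^2+\|u\|_*^2-\|w-u\|_*^2$. Also,
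$$\|w\|_*^2+\|w'\|_*^2\le\frac W{1-p}\le W+2p,\qquad \|u\|_*^2\le\frac1{2-p}\le\frac12+p.$$
Lemma 3.1 therefore gives
$$\mathbb EG+\tfrac12\|w-u\|_*^2+\tfrac12\|w'\|_*^2<\gamma.$$

For the last claim, assume $\gamma\le1$ and let $E$ be the event in the statement. On $E$ we have $V\le w'_{j_1}+w_{j_2}$, so
$$u_{j_1}-u_{j_2}\le G+w'_{j_1}+|w_{j_1}-u_{j_1}|+|w_{j_2}-u_{j_2}|.$$
Each of $j_1,j_2$ takes any given value with probability at most $p$. By Cauchy–Schwarz, the right side has expectation at most $\gamma+3\sqrt{2\gamma}\le6\sqrt\gamma$.

Extending $S$ to an infinite Bernoulli sequence can only reduce the gap $u_{j_1}-u_{j_2}$ of a nonempty $S$. The gap then equals $(1-p)^{j_1-1}\big(1-(1-p)^{j_2-j_1}\big)$. Both $j_1$ and $j_2-j_1$ are geometric, so each factor is below $t$ with probability at most $t$. Hence $P(E)\le2t+6\sqrt\gamma/t^2$. Take $t=\gamma^{1/6}$. $\square$

We now average over the seed. The empty set counts as a disagreement below.

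**Theorem 3.3.** Let a hash have bias $\eta$, and let $S\sim P_p$ be inadmissible with probability $\zeta$. If $\Delta=\eta+p+2\zeta\le1$, then
$$P[H(S)\ne\chi(\min S)]\le13\Delta^{1/42}.$$
Moreover, $\mathbb EA\le\Delta$ and $\mathbb E\|w-u\|_*^2\le20\Delta^{1/7}$.

*Proof.* For $\rho$-correlated sets, conditionally on any nonempty union, the expected Jaccard similarity is
$$j(\rho)=\frac{\rho+(1-\rho)p}{2-\rho-(1-\rho)p}.$$
Thus $|\mathbb EC(S,S')-j(\rho)|\le\eta+2\zeta$. Taking $\rho=0$ gives $\mathbb EA\le\Delta$. Since $j(\rho)\ge\rho/2$, equation (2) gives
$$\rho/2-\Delta\le\Delta+\rho\,\mathbb EW+\rho^2.$$
With $\rho=\sqrt\Delta$ we obtain $\mathbb EW\ge\frac12-3\sqrt\Delta$, and so $\mathbb E\gamma\le10\Delta^{1/7}$. Apply Lemma 3.2 and Jensen's inequality, using $P(S=\emptyset)\le\zeta$. $\square$

The same order and labels also describe larger sets. Limits below are along sequences of hashes, with all parameters free to vary unless declared fixed.

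**Lemma 3.4.** Fix $\ell\ge1$. Suppose that $\Delta\to0$, $pD\to\infty$, and $T\sim P_{\ell p}$ is admissible with probability tending to 1. Then $P[H(T)\ne\chi(\min T)]\to0$.

*Proof.* Applying Theorem 3.3 to two independent $P_p$ sets gives
$$\mathbb E\sum_{i,j}p^2u_iu_j\mathbb 1\{\chi(i)=\chi(j)\}\le\mathbb EA+o(1)=o(1).$$
For fixed $M$ and $j\le M/p$, we have $u_j\ge4^{-M}$. The expected number of equally labeled pairs in $T\cap[1,M/p]$ therefore tends to zero. The size of this intersection tends in law to $\mathrm{Poisson}(\ell M)$, and $M$ is arbitrary. So, for each fixed $k$, the first $k$ elements of $T$ exist and have distinct labels with probability $1-o(1)$.

Obtain $S\sim P_p$ by keeping each element of $T$ with probability $1/\ell$. Then $\mathbb EJ(S,T)=1/\ell+o(1)$, so $P[H(T)=\chi(\min S)]\ge1/\ell-o(1)$.

Given the seed, $T$ and $H(T)$, the minimum of $S$ is the $i$th element of $T$ with probability $\ell^{-1}(1-\ell^{-1})^{i-1}$. At most one of the first $k$ labels equals $H(T)$ when they are distinct. Hence
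$$P[H(T)=\chi(\min S)]\le\ell^{-1}-\ell^{-2}P[H(T)\ne\chi(\min T)]+(1-\ell^{-1})^k+o(1).$$
Compare the two bounds and let $k\to\infty$. $\square$

### 3.2 A Lower Bound for All Private Hashes

If adding one element makes an output likely, then privacy forces that output to appear as noise without the element.

**Lemma 3.5.** Consider $(\epsilon,\delta)$-DP hashes with $\beta_0\to0$. Suppose that $p\to0$ and that $S\sim P_p$ satisfies $f\le|S|\le Lf-1$ with probability tending to 1. There are nonnegative functions $m_c,y_x,\omega$ of the seed such that
$$m_c\ge v_{x,c}-y_x-\omega\quad\text{for all }x,c,\qquad \mathbb E\sum_cm_c\le\big(\tfrac12+o(1)\big)e^\epsilon\beta_0.$$
Here $\mathbb E\omega\to0$, and $\mathbb Ey_x\le\delta$ for each fixed element $x$ of the universe.

*Proof.* Choose $\tau\to0$ with $0<\tau<1/2$ and $\beta_0/\tau\to0$. Call $S$ *good* if it meets the size condition and $M:=\max_cF_c(S)\ge1-\tau$. Let $\omega_0=P_S(S\text{ is not good})$. Since $\|F(S)\|^2\le M$, Markov's inequality gives $\mathbb E\omega_0\le\beta_0/\tau+o(1)$.

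Let $E_c$ be the event that $S$ is good and $F_c(S)<1-\tau$. Define
$$m_c=e^\epsilon\,\mathbb E_S[F_c(S)\mathbb 1_{E_c}],\qquad y_x=\mathbb E_S\Big[\mathbb 1\{f\le|S|\le Lf-1\}\sum_c\big(F_c(S\cup x)-e^\epsilon F_c(S)\big)_+\Big].$$
Equation (1) bounds $\mathbb Ey_x$. For good $S$,
$$1-\|F(S)\|^2\ge2M(1-M)\ge2(1-\tau)\sum_cF_c(S)\mathbb 1_{E_c},$$
which bounds $\mathbb E\sum_cm_c$.

Finally, $\mathbb E_SF_c(S\cup x)=\mu_c+(1-p)v_{x,c}$, and $E_c$ fails with probability at most $\omega_0+\mu_c/(1-\tau)$. Therefore
$$m_c\ge\mathbb E_S[F_c(S\cup x)\mathbb 1_{E_c}]-y_x\ge v_{x,c}-y_x-(\omega_0+p+2\tau).$$
Take $\omega=\omega_0+p+2\tau$. $\square$

For $0\le\theta<1$, define
$$\kappa(L,\theta)=\sqrt2\,\sup_{1\le\ell<L}\frac{2\ell}{2\ell+1}(1-\theta)^{\ell+1/2}.$$
In particular, $\kappa(\infty,0)=\sqrt2$.

**Theorem 3.6.** Fix $L\in(1,\infty]$ and $\theta\in[0,1)$. Consider any sequence of $(\epsilon,\delta)$-DP hashes with
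$$f\to\infty,\qquad D/f\to\infty,\qquad D\ge e^\epsilon f,\qquad \delta\le\theta/f.\tag{4}$$
If $\eta\to0$, then $\liminf e^\epsilon\alpha\beta\ge\kappa(L,\theta)^2$.

*Proof.* Fix $\ell\in[1,L)$ and $\nu>1$ with $\nu\ell<L$ and $t:=1-\nu\theta>0$. Put $p=\nu f/D$, $q=\ell p$, and let $T\sim P_q$. Set sizes concentrate, so Theorem 3.3 and Lemmas 3.4 and 3.5 apply.

Let $\bar m_c=\min(m_c,1)$ and $\bar y_j=\min(y_j,u_j)$. Lemma 3.5 gives $\bar m_{\chi(j)}+|w_j-u_j|+\omega\ge u_j-\bar y_j$. Taking square roots,
$$\sqrt{\bar m_{\chi(j)}}\ge\sqrt{u_j}-\frac{\bar y_j}{\sqrt{u_j}}-\sqrt{|w_j-u_j|}-\sqrt\omega.\tag{5}$$

We average (5) over the seed and over $j=\min T$. For every seed,
$$P(\min T=j)=q(1-q)^{j-1}\le\ell p\,u_j^\ell.$$
The last two terms of (5) have mean $o(1)$, since $\mathbb E\|w-u\|_*^2\to0$ and $\mathbb E\omega\to0$. The mean of the first term is a geometric sum with limit $\ell/(\ell+\frac12)=\ell\int_0^1u^{\ell-1/2}du$.

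For the second term, use $\mathbb E\sum_jp\bar y_j\le pD\delta\le1-t$ and $\bar y_j\le u_j$. Its mean is at most
$$\ell\,\mathbb E\sum_jp\,u_j^{\ell-1/2}\bar y_j\le\ell t^{\ell-1/2}(1-t)+\ell\sum_jpu_j\big(u_j^{\ell-1/2}-t^{\ell-1/2}\big)_+.$$
Because $pu_j=u_j-u_{j+1}$, the last sum is a Riemann sum. The right side tends to $\ell\int_t^1u^{\ell-1/2}du$.

Set $\pi_c=\mathbb E_T[F_c(T)\mathbb 1\{T\text{ admissible}\}]$. Since $\bar m_c\le1$, Lemma 3.4 lets us replace $\chi(\min T)$ by $H(T)$. This yields
$$\mathbb E\sum_c\pi_c\sqrt{\bar m_c}\ge\frac{2\ell}{2\ell+1}\,t^{\ell+1/2}-o(1).$$

Two independent copies of $T$ have expected similarity at most $q$, so $\mathbb E\sum_c\pi_c^2\le\alpha+q$. Cauchy–Schwarz and Lemma 3.5 now give
$$\Big(\frac{2\ell}{2\ell+1}\,t^{\ell+1/2}-o(1)\Big)^2\le(\alpha+q)\big(\tfrac12+o(1)\big)e^\epsilon\beta.$$
By (4), $qe^\epsilon\beta\le\nu\ell\beta\to0$. Let $\nu\downarrow1$ and take the supremum over $\ell$. $\square$

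**Corollary 3.7.**

(a) Under (4), if $\epsilon\to\infty$, then $\eta\ge(\kappa(L,\theta)-o(1))e^{-\epsilon/2}$.

(b) There is an absolute constant $c_0>0$ such that, for every $\epsilon\ge0$, every $(\epsilon,\frac1{2f})$-DP hash with $L\ge2$, $f\ge1/c_0$ and $D\ge e^\epsilon f/c_0$ has $\eta\ge c_0e^{-\epsilon/2}$.

*Proof.* A subsequence violating (a) has $\eta\to0$ and contradicts Theorem 3.6, since $\alpha\beta\le\eta^2$. Counterexamples to (b) with $c_0\to0$ contradict the theorem with $L=2$ and $\theta=1/2$. $\square$

The restriction $\theta<1$ is necessary, because plain MinHash is $(0,1/f)$-DP and has no bias.

### 3.3 Optimality of DP-OPH-rand

DP-OPH-rand (Li and Li, 2023a) permutes $[D]$ and cuts it into $K$ equal bins. In each bin, the first element of the input is mapped to $[B]$ by a public random function. This value is kept with probability $\lambda=(e^\epsilon-1)/(e^\epsilon+B-1)$ and is otherwise redrawn uniformly. Empty bins receive uniform values. The whole sketch is $\epsilon$-DP. We allow any integer $B\ge2$ in place of $2^b$, which does not affect their privacy proof.

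**Theorem 3.8.** Each coordinate of DP-OPH-rand satisfies
$$\alpha\le1/B,\qquad\beta\le2(B-1)e^{-\epsilon}+e^{-f/K}.$$
If $f\ge K\epsilon$, then $e^\epsilon\alpha\beta\le2$, and $B=\lceil e^{\epsilon/2}/\sqrt2\rceil$ gives $\eta\le(\sqrt2+o(1))e^{-\epsilon/2}$ as $\epsilon\to\infty$.

*Proof.* A bin misses $S\cup T$ with probability $e_0\le e^{-f/K}$. Otherwise, the first element of $S\cup T$ in the bin belongs to both sets with probability $J$. Hence
$$C=1/B+(1-1/B)\lambda^2(1-e_0)J.$$
The bounds follow from $1-\lambda^2\le2Be^{-\epsilon}$. $\square$

### 3.4 Private Hashing with Quantized Ranks (DP-MH-rank)

Under $b$-bit coding, one insertion can typically produce any of the $B$ values. Suppose instead that the values are intervals of ranks. An insertion can then only produce an *earlier* value, so most later values need much less noise.

Algorithm 1 uses this observation. Quantized minima are familiar from cardinality sketches and SetSketch (Ertl, 2021). Step 5 is a differently normalized form of the inverse sensitivity mechanism (Asi and Duchi, 2020). The interval lengths are chosen to make the Cauchy–Schwarz step of Theorem 3.6 tight.

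> **Algorithm 1: DP-MH-rank**
>
> **Input:** A set $S$; parameters $f$, $1<L<3/2$, $0\le\theta<1$, and an integer $2\le B\le e^\epsilon$.
>
> **Output:** One hash value.
>
> 1. Set $a=L-\frac12$ and $z_0=-\ln(1-\theta)$. The seed consists of independent exponential variables $z_x$, $x\in[D]$, with mean $f$.
> 2. If some $x\in S$ has $z_x<z_0$, return the element of $S$ with the smallest $z_x$, as a symbol outside $[B]$.
> 3. Otherwise, put each $x\in S$ in cell $B-\lfloor Be^{-a(z_x-z_0)}\rfloor$. Call cell $k$ *occupied* if it meets $S$ or $k=B$. Let $h$ be the first occupied cell.
> 4. Let $d(S,k)$ be the number of elements of $S$ in cells before $k$, plus 1 if $k$ is unoccupied.
> 5. Return each $k\ne h$ with probability $e^{-\epsilon d(S,k)}$, and return $h$ with the remaining probability.

**Theorem 3.9.** Algorithm 1 is $(\epsilon,\theta/f)$-DP. Fix $L$ and $\theta$ with
$$z_0\le\min\Big\{\frac{3-2L}{5-2L},\ \frac1{L(2L+1)}\Big\}.\tag{6}$$
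If $B\to\infty$ and $B=o(e^\epsilon)$, then $e^\epsilon\alpha\beta\le\kappa(L,\theta)^2+o(1)$. A suitable $B=\Theta(e^{\epsilon/2})$ gives $\eta\le(\kappa(L,\theta)+o(1))e^{-\epsilon/2}$.

*Proof. Privacy.* An insertion changes $d(S,k)$ by at most 1, and $d(S,k)=0$ exactly when $k=h$. If $k$ differs from $h$ for both neighbors, its two probabilities are therefore within a factor $e^\epsilon$. If $k=h$ for at least one neighbor, both probabilities lie in $[e^{-\epsilon},1]$, because $B\le e^\epsilon$.

Step 2 distinguishes $S$ from $S\cup x$ only if $x$ is the first element of $S\cup x$ and $z_x<z_0$. With $n=|S\cup x|\ge f$, this has probability $(1-e^{-nz_0/f})/n\le\theta/f$.

*The bound on $\beta$.* Only the $h-1$ earlier cells and at most one later cell have $d=1$. So Step 5 changes the value with probability at most $he^{-\epsilon}+Be^{-2\epsilon}\le(h+1)e^{-\epsilon}$.

Let $s=|S|/f\ge1$. Step 3 is reached with probability $(1-\theta)^s$, and then $\min_{x\in S}z_x-z_0$ is exponential with rate $s$. The conditional mean of $h$ is thus at most $aB/(s+a)+1$. Two sets share their first element with probability $J$, so
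$$\beta\le2(1-\theta)\Big(\frac{aB}{1+a}+2\Big)e^{-\epsilon}.\tag{7}$$

*The bound on $\alpha$.* If the values before noise differ, a collision has probability at most $2e^{-\epsilon}=o(1/B)$. It remains to bound the probability that two different first elements share a cell.

Let $t=|T|/f$ and $U=|S\cup T|/f\in[1,2L]$. Both sets reach Step 3 with probability $(1-\theta)^U$. Condition on this, and let $z$ be the first position in the union. Then $Y=e^{-a(z-z_0)}$ has the increasing density $(U/a)y^{U/a-1}$ on $(0,1)$.

The last cell has probability $B^{-U/a}=o(1/B)$, since $a<1$. If $\lfloor BY\rfloor=i\ge1$, the distance from $z$ to the end of its cell is $R=a^{-1}\ln(BY/i)\le(BY-i)/(ai)$. Hence
$$\mathbb E[R\,\mathbb 1\{BY\ge1\}]\le\frac U{2a^2B}\sum_{i=1}^{B-1}\frac1i\Big(\frac{i+1}B\Big)^{U/a-1}=\frac{U+o(1)}{2a(U-a)B}.$$
The Riemann sums converge uniformly in $U$, since they are dominated near zero by a multiple of the integrable function $y^{1/a-2}$.

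Independently of $z$, the first element lies outside $T$ with probability $(U-t)/U$. The first element of $T$ then follows after an exponential time of rate $t$, which is below $R$ with probability at most $tR$. Adding the symmetric case gives
$$C-J\le\frac{(1-\theta)^UQ(U)+o(1)}{a(U-a)B},\qquad Q(U)=\max_{s\ge1}s(U-s)=\begin{cases}U-1,&U\le2,\\U^2/4,&U\ge2.\end{cases}$$

We claim that $e^{-z_0U}Q(U)/(U-a)$ is nondecreasing on $[1,2L]$. On $(1,2]$, its logarithmic derivative is
$$\frac{1-a}{(U-1)(U-a)}-z_0\ge\frac{1-a}{2-a}-z_0\ge0$$
by (6). On $[2,2L]$, the derivative has the sign of $U-2a-z_0U(U-a)$. This expression is concave, and (6) says that it is nonnegative at both endpoints. The maximum is therefore at $U=2L$, and
$$\alpha\le\frac{(1-\theta)^{2L}L^2+o(1)}{a(1+a)B}.\tag{8}$$
Multiplying (7) and (8), with $1+a=L+\frac12$, proves the product bound. Balancing them proves the bound on $\eta$. $\square$

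**Producing $K$ hash values.** For $\theta=0$, the binning idea of DP-OPH-rand applies. Assign the elements independently to $K$ public bins. In each bin, run Algorithm 1 with parameters $(1-\xi)f/K$ and $L(1+\xi)/(1-\xi)$ for a small $\xi>0$. The privacy proof now covers all sets, and an insertion affects only one bin, so the whole sketch is $\epsilon$-DP.

Given that a bin meets $S\cup T$, the expected similarity within it is $J$. If $f/(K\epsilon)\to\infty$, the Chernoff bound shows that a bin is inadmissible with probability $o(e^{-\epsilon})$. Letting $\xi\to0$ slowly gives the bounds of Theorem 3.9 in every coordinate.

### 3.5 Comparison: Lowest Bits versus Quantized Ranks

Under (4), the preceding results determine the following limits as $\epsilon\to\infty$.

| Set sizes | $\delta$ | Optimal bias times $e^{\epsilon/2}$ | Attained by |
|---|---|---|---|
| at least $f$ | $0$ or $o(1/f)$ | $\sqrt2$ | DP-OPH-rand |
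| $[f,Lf]$, $L<3/2$ | $0$ or $o(1/f)$ | $\sqrt2\,\frac{2L}{2L+1}$ | DP-MH-rank |
| $[f,Lf]$, $L<3/2$, under (6) | $\theta/f$ | $\sqrt2\,\frac{2L}{2L+1}(1-\theta)^{L+1/2}$ | DP-MH-rank |

For example, (6) holds whenever $L\le5/4$ and $\theta\le1/6$. Restricting the sizes does not help DP-OPH-rand, whose largest errors occur at $J=0$ and $J=1$. As $L\downarrow1$, the optimal bias approaches two thirds of the bias of DP-OPH-rand.

## 4 Extension: A Fixed Number of Bits

For fixed $B=2^b$, the natural target is the $b$-bit collision curve $1/B+(1-1/B)J$. Theorem 3.8 gives $\beta_0\le(2(B-1)+o(1))e^{-\epsilon}$ when $f/K-\epsilon\to\infty$. This is also optimal, even among hashes with larger alphabets.

**Theorem 4.1.** Fix $B\ge2$ and let $L=\infty$. Consider $(\epsilon,\delta)$-DP hashes with $f\to\infty$, $D/f\to\infty$ and $\delta f\to0$. If $C-1/B-(1-1/B)J\to0$ uniformly on admissible pairs, then
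$$\liminf e^\epsilon\beta_0\ge2(B-1).$$

*Proof.* Let $h(S)$ be a most likely output given the seed. Since $\beta_0\to0$, the hash $h$ has the same limiting collision curve. For any $X,Y$,
$$\mathbb 1\{h(X\cup Y)\in\{h(X),h(Y)\}\}\ge\mathbb 1\{h(X\cup Y)=h(X)\}+\mathbb 1\{h(X\cup Y)=h(Y)\}-\mathbb 1\{h(X)=h(Y)\}.$$
Also, $J(X,X\cup Y)+J(Y,X\cup Y)-J(X,Y)=1$. So, uniformly over admissible pairs,
$$P[h(X\cup Y)\in\{h(X),h(Y)\}]=1-o(1).\tag{9}$$

Fix $t\in(0,1/5)$ and positive integers $\ell<k$. Put $\sigma=\ell/k$ and $p=2f/(\sigma D)$. Draw $S\sim P_p$ and $Z_1,\dots,Z_k\sim P_{\sigma p}$ independently. All these sets are admissible with probability $1-o(1)$. Define
$$T=\bigcup_iZ_i,\qquad c^*=h(T),\qquad \varphi(Z)=\mathbb E_SF(S\cup Z).$$

*Step 1: one piece forces $c^*$.* Since $J(S\cup T,T)\to\ell/(\ell+1)$ in probability, $P[h(S\cup T)\ne c^*]\le1/\ell+o(1)$. Let $\mathcal S_i=\{S:h(S\cup Z_i)=c^*\}$. Iterating (9) gives $\mathbb EP_S(\bigcup_i\mathcal S_i)\ge1-1/\ell-o(1)$.

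Suppose that $S\in\mathcal S_i\setminus\mathcal S_j$ and $S'\in\mathcal S_j\setminus\mathcal S_i$. Then $S\cup S'\cup Z_i\cup Z_j$ is a union of two sets with value $c^*$, and also a union of two sets with other values. By (9),
$$\mathbb E[P_S(\mathcal S_i\setminus\mathcal S_j)\,P_S(\mathcal S_j\setminus\mathcal S_i)]=o(1).$$
Let $\mathcal S_I$ have the largest probability. Then $P_S(\mathcal S_j\setminus\mathcal S_I)\le P_S(\mathcal S_I\setminus\mathcal S_j)$, so the former has mean $o(1)$. Together with $\beta_0\to0$, this gives
$$\mathbb E\varphi_{c^*}(Z_I)\ge1-1/\ell-o(1).\tag{10}$$

*Step 2: each piece acts through at most one element.* Under $P_{\sigma p}$, write $\varphi=\bar\varphi+\sum_xg_x\xi_x+\psi$, where $\psi$ collects the degrees above one. Let $W_1$ be the degree-one weight. For $\rho$-correlated $Z,Z'$ and $s=\sigma/(2+2\sigma)$, concentration of set sizes gives
$$\mathbb E\langle\varphi(Z),\varphi(Z')\rangle\to\frac1B+\Big(1-\frac1B\Big)\frac{\rho s}{1-\rho s}.$$
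By (2), the difference between the values at $\rho=1$ and $\rho=0$ is at least $\mathbb EW_1$. The second difference at $\rho=0,\frac12,1$ is at least $\frac12\mathbb E\|\psi\|^2$. Eventually, therefore, $\mathbb EW_1\le\sigma$ and $\mathbb E\|\psi\|^2\le\sigma^2$.

Discard the seeds with $W_1>\sigma^{2/3}$, which have probability at most $\sigma^{1/3}$. Let $X=\{x:\|g_x\|>\sigma^{1/18}\}$. Then $\sigma p|X|\le2\sigma^{5/9}$, and we have three estimates:

- $P(|Z\cap X|\ge2)\le2\sigma^{10/9}$.
- $\|\sigma p\sum_{x\in X}g_x\|\le t$ when $\sigma$ is small.
- By (3), $\mathbb E\|\sum_{x\notin X}g_x\xi_x\|^4\le3\sigma^{4/3}+\sigma^{10/9}$, counting only the retained seeds.

Apply Markov's inequality and a union bound over the $\ell/\sigma$ pieces. With probability $1-O_{t,\ell}(\sigma^{1/9})$, every $\varphi(Z_i)-\bar\varphi$ is within $3t$ of either $0$ or some $g_x$ with $x\in Z_i$.

*Step 3: count the protected outputs.* Apply Lemma 3.5 at the density of $S\cup Z_1$. Its coefficients satisfy $g_{x,c}=(1-p)v_{x,c}$. As $m_c\ge0$, it follows that $m_c\ge g_{x,c}-y_x-\omega$. Moreover, $\mathbb E\sum_{x\in T}y_x\le2kf\delta\to0$.

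Let $\mathcal R=\{c:m_c+\bar\varphi_c\ge1-5t\}$, a set that depends only on the seed. By (10) and Step 2,
$$P(c^*\in\mathcal R)\ge1-\frac1{\ell t}-O_{t,\ell}(\sigma^{1/9})-o(1).$$
Two independent copies of $T$ collide under $h$ with probability $1/B+o(1)$. Cauchy–Schwarz therefore gives $\mathbb E|\mathcal R|\ge(B-o(1))P(c^*\in\mathcal R)^2$.

Since $\sum_c\bar\varphi_c=1$, Lemma 3.5 yields
$$\big(\tfrac12+o(1)\big)e^\epsilon\beta_0\ge\mathbb E\sum_cm_c\ge(1-5t)\,\mathbb E|\mathcal R|-1.$$
Take the limit along the sequence. Then let $k\to\infty$, $\ell\to\infty$ and $t\to0$, in that order. $\square$

## 5 Conclusion

A hash whose collisions track the Jaccard similarity must depend heavily on single elements, however large the sets are. Privacy therefore forces a bias of order $e^{-\epsilon/2}$. DP-OPH-rand has the optimal leading constant when set sizes are unrestricted, and quantized ranks have it when the sizes are close.

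The constants are asymptotic, and our error terms are too weak to certify them at practical values of $\epsilon$. The bounds concern the collision probability of a hash value, so they do not limit estimators that decode a whole sketch. For $\delta=0$ and $3/2\le L<\infty$, we have shown only that the optimal constant lies between $\sqrt2\cdot\frac{2L}{2L+1}$ and $\sqrt2$.

## References

- H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
- M. Aumüller, A. Bourgeat and J. Schmurr. Differentially private sketches for Jaccard similarity estimation. arXiv:2008.08134, 2020.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest and M. Sudan. The optimality of correlated sampling. arXiv:1612.01041, 2016.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- A. Broder and M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.
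- D. Desfontaines, A. Lochbihler and D. Basin. Cardinality estimators do not preserve privacy. *PoPETs*, 2019.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- O. Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. *PVLDB*, 2021.
- N. Fernandes, Y. Kawamoto and T. Murakami. Locality sensitive hashing with extended differential privacy. *ESORICS*, 2021.
- E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.
- P. Li and A. C. König. b-bit minwise hashing. *WWW*, 2010.
- X. Li and P. Li. Differentially private one permutation hashing and bin-wise consistent weighted sampling. arXiv:2306.07674, 2023a.
- P. Li and X. Li. Differential privacy with random projections and sign random projections. arXiv:2306.01751, 2023b.
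- M. Liang, S. G. Choi, D. Dachman-Soled, L. Liu and A. Yerukhimovich. On the privacy of sublinear-communication Jaccard index estimation via min-hash. *IACR Communications in Cryptology* 1(4), 2025.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 2014.
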